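# Frequentist Ambiguity Sets of Bayesian Size for Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small an ambiguity set in distributionally robust optimization (DRO) can be if the decisions computed from it must be feasible with high frequentist probability. We observe $N$ samples from an arbitrary distribution on $\mathbb R^d$ with bounded covariance, and one set must serve $M$ given concave constraints, each with an arbitrary solution method. Under a mild condition on $N$, the optimal mean width has order $(1+\min\{d,\log M\}/\sqrt d)/\sqrt N$. Thus the dimension-free size of Bayesian ambiguity sets is compatible with a finite-sample, distribution-free guarantee exactly when $\log M=O(\sqrt d)$. Confidence regions, which are larger by a factor of order $\sqrt d$, have the optimal order only when $\log M$ is at least of order $d$. Below the threshold, and under a fourth-moment bound, the width is asymptotically within a factor $1+z_{1-\epsilon}^{-2}$ of the Bayesian optimum. For Gaussian data we also determine the optimal radius when $M\ge d$.

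*Key words:* robust optimization, data-driven optimization, Bayesian statistics, minimax theory

## 1. Introduction

A decision $x$ must often satisfy a constraint $g(\theta^*,x)\le0$ whose parameter $\theta^*\in\mathbb R^d$ is known only through data. DRO builds an ambiguity set $\mathcal P$ from the data and computes a decision $x(\mathcal P)$ with

$$\sup_{\theta\in\mathcal P}g(\theta,x(\mathcal P))\le0. \tag{1}$$

The aim is that, whatever the true distribution,

$$\mathbb P\big(g(\theta^*,x(\mathcal P))>0\big)\le\epsilon. \tag{2}$$

Any confidence region achieves this, but its size is of order $\sqrt{d/N}$.

Gupta (2019) showed that a Bayesian needs much less. For concave $g$, the smallest set with a posterior guarantee is asymptotically a ball of radius $z_{1-\epsilon}/\sqrt N$ in standardized coordinates. He also showed that a frequentist who protects *every* decision satisfying Eq. (1) must use a confidence region (his Thm. 14). Between these results, he proved that Bayesian sets achieve Eq. (2) as $N\to\infty$, for a fixed distribution and a regular problem with a unique solution (his Thm. 18). He left a general reconciliation of the two viewpoints open.

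That asymptotic result is far from uniform. Consider

$$\min_{\|x\|\le1,\;t}\ t\quad\text{s.t.}\quad x^T(\theta-\theta_0)\le t\quad\forall\theta\in\mathcal P. \tag{3}$$

For compact convex $\mathcal P$, the optimal value is $-\operatorname{dist}(\theta_0,\mathcal P)$. When $\theta^*=\theta_0$, the solution is therefore feasible if and only if $\theta^*\in\mathcal P$. For Gaussian data and large $d$, a ball of Bayesian size around the sample mean almost always fails, for every $N$.

Can a set of Bayesian size nevertheless satisfy Eq. (2) in finite samples, and for how many problems at once? We answer both questions under two assumptions.

**Assumption 1.** *The data are $N$ independent draws from an unknown distribution on $\mathbb R^d$ with mean $\theta^*$ and covariance $\preceq I$.*

**Assumption 2.** *Each constraint is concave in $\theta$ for fixed $x$.*

Our contributions are as follows.

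1. For $M$ constraints and arbitrary solution methods, the smallest mean width compatible with Eq. (2) has order
$$\frac1{\sqrt N}\left(1+\frac{\min\{d,\log M\}}{\sqrt d}\right)$$
(Thm. 5). No continuity, convexity in $x$, or uniqueness of solutions is required.
2. When $\log M=o(\sqrt d)$, we locate the leading constant within a factor $1+z_{1-\epsilon}^{-2}$ of the Bayesian value, under a fourth-moment bound (Thm. 6).
3. For Gaussian data, the sets can also be made small in every direction, with radius of order $\sqrt{\min\{d,\log(dM)\}/N}$. This is optimal when $M\ge d$ (Thm. 7).

These results describe what is statistically possible. Our rules come from a minimax theorem, and we do not give an efficient algorithm.

Several frequentist methods reduce the conservatism of standard confidence regions. Likelihood-based calibrations give small radii asymptotically under regularity conditions (Blanchet et al. 2019, Duchi et al. 2021). The finite-sample bounds of Gao (2023) depend on the complexity of the loss class. Closest in aim are Hong et al. (2021), who reshape the set around a preliminary solution, and Lam and Qian (2019), who choose its radius by validation. Neither shows that the set is small for arbitrary problems. By Eq. (3), tuning the radius around the sample mean cannot make it so.

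A solution method can also be viewed as an adaptive analyst. Adaptive data analysis usually treats the analyst as unknown (Bassily et al. 2016). Elder (2016) introduced a Bayesian version and showed that a posterior can be very uncertain in a single direction. Our construction must get around this obstacle.

### 1.1. Notation

Let $B(\mu,r)$ be the closed Euclidean ball, and let $\|\cdot\|$ be the Euclidean or operator norm. Let $\delta^*(v|\mathcal P)=\sup_{\theta\in\mathcal P}v^T\theta$. For $G\sim\mathcal N(0,I)$, put $\chi_d=\mathbb E\|G\|$, so that $d/\sqrt{d+1}\le\chi_d\le\sqrt d$.

We measure size by the radius $\operatorname{rad}(\mathcal P)$ of the smallest enclosing ball and by the normalized mean width

$$w(\mathcal P)=\mathbb E\,\delta^*(G|\mathcal P)/\chi_d .$$

The latter is the average of the support function over unit directions. Both measures equal $r$ for a ball of radius $r$, and $w\le\operatorname{rad}$.

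Let $\varphi$, $\Phi$ and $z_{1-\epsilon}$ be the standard normal density, distribution function and quantile, and put $\bar z_\epsilon=\varphi(z_{1-\epsilon})/\epsilon$. Throughout, $0<\epsilon<1/2$, $M\ge2$ and $\ell=\min\{d,\log M\}$. The constants $c,C>0$ depend only on $\epsilon$.

## 2. Model Setup and Background

**Definition 1 (Task).** A *task* is a constraint $g$ satisfying A2 together with a solution method $x(\cdot)$. For each non-empty compact convex $\mathcal P$, the method returns a decision satisfying Eq. (1) or returns nothing. Returning nothing is not a violation.

The method may be exact or heuristic, and it receives the data only through $\mathcal P$. A problem with several uncertain constraints contributes one task for each. Uncertain objectives are written in epigraph form.

**Definition 2 (Solution Feasibility).** A *rule* is a possibly randomized map from the data to non-empty compact convex sets. It is *$\epsilon$-feasible* for a list of tasks if Eq. (2) holds for each task and each distribution in the model.

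Let $w^*=w^*(d,N,M)$ be the infimum of all $a$ such that every list of $M$ tasks has an $\epsilon$-feasible rule whose output always satisfies $w(\mathcal P)\le a$. Define $r^*$ in the same way from $\operatorname{rad}$. The model is all of A1 unless stated otherwise.

### 2.1. Examples

**Example 1 (Moments).** Let $\theta^*=\mathbb Ef(\xi)$, where $\xi$ takes values in any space and $f$ is scaled so that its covariance is $\preceq I$. Gupta (2019, Appendix B) explains why this setting is difficult for Bernstein–von Mises arguments.

**Example 2 (Finite support).** Suppose outcome $i$ has unknown probability $p_i\le q_i$, with $q$ known. Encoding outcome $i$ as $e_i/\sqrt{q_i}$ gives A1, and Euclidean distance becomes a $\chi^2$ distance. Expectation, chance and CVaR constraints satisfy A2.

**Example 3 (Gaussian model).** The observations are $\mathcal N(\theta^*,I)$. Gupta's asymptotically optimal set is a ball of radius $z_{1-\epsilon}/\sqrt N$.

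## 3. Constructing Frequentist Ambiguity Sets

Fix $0<\eta<\epsilon/5$ and split the sample as $N=n+m$. From the first $n$ observations, compute a countably valued pilot estimate $\hat\theta$ with

$$\mathbb P(\|\hat\theta-\theta^*\|\le R)\ge1-\eta\quad\text{throughout the model.} \tag{4}$$

Convert the other $m$ observations to second-stage data $Y$ in one of two ways.

* **Case (a).** Round each coordinate of each observation to a neighboring integer, independently and without bias. This gives $m$ independent draws from a law on $\mathbb Z^d$ with mean $\theta^*$ and covariance $\preceq2I$.
* **Case (b).** In the Gaussian model, let $Y\sim\mathcal N(\theta^*,I/m)$ be their average.

In both cases, the possible laws of $Y$ form a family $\mathcal Q$ dominated by a $\sigma$-finite measure.

### 3.1. A General Construction

Following Wald (1950), we obtain a frequentist guarantee by solving a Bayesian problem for every prior. Müller and Norets (2016) use a related idea to give credible sets frequentist coverage. Here the prior selects both the distribution and the index $J$ of the task. The task can therefore carry information about $\theta^*$, as in Eq. (3).

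**Definition 3 (Localization).** The second stage *localizes at radius $s$* if the following holds for every finitely supported prior on $\mathcal Q\times\{1,\dots,M\}$ whose parameter $\tilde\theta$ lies in a ball of radius $R$. There are a randomized function $U$ of $Y$ and a point $\mu(U)$ such that, with probability at least $1-3\eta$,

$$\sup_{\|v\|=1}\mathbb P\big(v^T(\tilde\theta-\mu(U))>s\ \big|\ U,J\big)\le\eta. \tag{5}$$

**Theorem 1.** *Suppose Eq. (4) holds and the second stage localizes at radius $s$. For every list of $M$ tasks and every $\delta>0$, there is an $\epsilon$-feasible rule whose output is always a polytope satisfying*

$$\mathcal P\subseteq B(\hat\theta,R+\delta),\qquad \operatorname{rad}(\mathcal P)\le s+\delta,\qquad w(\mathcal P)\le\frac{\bar z_{\epsilon-5\eta}R+s\sqrt{2\log M}}{\chi_d}+\delta. \tag{6}$$

The inclusion ensures that the robust optimal value is never worse than with the slightly enlarged pilot confidence ball.

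The proof forms one posterior for each task and takes the convex hull of their truncated CVaR sets. CVaR sets are the zonoid regions of Koshevoy and Mosler (1997), used as uncertainty sets by Bertsimas and Brown (2009). Taking the hull of $M$ of them adds only about $s\sqrt{2\log M/d}$ to the mean width.

### 3.2. Localization for Arbitrary Distributions

**Theorem 2.** *In case (a), if $m\ge\max\{3R^2,\,2\log M\}/\eta$, the second stage localizes at radius*

$$s=\left(\frac{3R^2}{\eta^3m}\right)^{1/4}+\left(\frac{24\log M}{\eta m}\right)^{1/2}.$$

Here $U$ consists of a random number of observations. Random conditioning of this kind underlies the pinning lemmas of Montanari (2008) and Raghavendra and Tan (2012). Our use of mutual information to control selection follows Russo and Zou (2016).

### 3.3. Localization for Gaussian Data

**Theorem 3.** *In case (b), the second stage localizes at radius*

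$$s=\frac{4\sigma}{\sqrt{\eta m}},\qquad\text{where }\ \sigma^2=\lceil4\eta^{-2}\log M\rceil+9\log(2d/\eta).$$

Here $U$ is built by repeatedly measuring the direction of largest posterior variance, a discrete form of the stochastic localization of Eldan (2013). The difficulty is that the data hold only a limited amount of information in each direction. We control its use with a matrix potential, applying Lieb's concavity theorem as Tropp (2011) does for matrix martingales.

## 4. Optimal Size

### 4.1. Lower Bounds

**Theorem 4.** *Consider the Gaussian model.*

1. *$w^*\ge z_{1-\epsilon}/\sqrt N$.*
2. *Suppose $K=\min\{M,\lceil e^{d/8}\rceil\}\ge2^{16}$. There are $K$ tasks of the form (3) such that every $\epsilon$-feasible rule satisfies, for some $\theta^*$ and with probability at least $1/4$,*
$$w(\mathcal P)\ge\frac{c\log K}{\sqrt{dN}}\qquad\text{and}\qquad\operatorname{rad}(\mathcal P)\ge c\sqrt{\frac{\log K}{N}}.$$

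### 4.2. The Optimal Mean Width

Our main result matches these bounds over the whole nonparametric model.

**Theorem 5.** *Under A1 and A2, for all $d\ge1$, $M\ge2$ and $N\ge C(\sqrt d+\ell)$,*

$$c\left(1+\frac{\ell}{\sqrt d}\right)\ \le\ \sqrt N\,w^*(d,N,M)\ \le\ C\left(1+\frac{\ell}{\sqrt d}\right).$$

*The upper bound is attained by a rule that also satisfies $\sqrt N\operatorname{rad}(\mathcal P)\le C(d^{1/4}+\sqrt\ell)$.*

There are three regimes:

| Number of tasks | Order of $\sqrt N\,w^*$ | Comparable to |
|---|---|---|
| $\log M\le\sqrt d$ | $1$ | Bayesian optimal set |
| $\sqrt d\le\log M\le d$ | $\log M/\sqrt d$ | neither |
| $\log M\ge d$ | $\sqrt d$ | confidence region |

In the first regime, $N$ may be much smaller than $d$. The leading constant is also close to the Bayesian one.

**Theorem 6.** *Fix $\kappa\ge3$ and restrict A1 to distributions with $\mathbb E\|\xi-\theta^*\|^4\le\kappa d^2$. If $d\to\infty$, $N/\sqrt d\to\infty$ and $\log M/\sqrt d\to0$, then*

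$$z_{1-\epsilon}\le\liminf\sqrt N\,w^*\le\limsup\sqrt N\,w^*\le\bar z_\epsilon<z_{1-\epsilon}+1/z_{1-\epsilon}.$$

The ratio $\bar z_\epsilon/z_{1-\epsilon}$ is $1.37$, $1.25$ and $1.15$ for $\epsilon=0.1$, $0.05$ and $0.01$.

### 4.3. The Optimal Radius

A set of small mean width can still be long in exceptional directions. For Gaussian data, we can control all directions.

**Theorem 7.** *In the Gaussian model with $N\ge2$, every list of $M$ tasks has an $\epsilon$-feasible rule that always satisfies both*

$$\sqrt N\,w(\mathcal P)\le C(1+\ell/\sqrt d)\qquad\text{and}\qquad\sqrt N\operatorname{rad}(\mathcal P)\le C\sqrt{\min\{d,\log(dM)\}}.$$

*Conversely, $\sqrt N\,r^*\ge c\sqrt\ell$. In particular, $r^*$ has order $\sqrt{\ell/N}$ whenever $M\ge d$.*

## 5. Relating the Bayesian and Frequentist Guarantees

Gupta's confidence-region theorem concerns all robust feasible decisions, and so corresponds to an unrestricted list. Such a list contains a copy of Eq. (3) for every $\theta_0$, including the true parameter. Thm. 5 shows that the full factor $\sqrt d$ is needed only when the choice of task can carry on the order of $d$ bits about that parameter. Up to order $\sqrt d$ bits cost only a constant factor in mean width. For example, one rule of Bayesian mean width serves every task specified by a program of at most $\sqrt d$ bits.

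The sets do not owe their feasibility to a pessimistic location. Conservatism can itself be controlled by a task.

**Corollary 1.** *Let $g(\theta,x)=a(x)^T\theta-b(x)$, and let $y=y(\mathcal P)$ be any decision, robust feasible or not. After one task is added to the list, every $\epsilon$-feasible rule satisfies, with probability at least $1-\epsilon$,*

$$\sup_{\theta\in\mathcal P}g(\theta,y)\le g(\theta^*,y)+2\operatorname{rad}(\mathcal P)\,\|a(y)\|.$$

Taking $y=x(\mathcal P)$ bounds how much the worst case overstates the truth at the computed solution. Taking $y$ to be a benchmark decision shows that Eq. (1) admits the benchmark whenever it is truly feasible with this margin.

## 6. Conclusion

Finite-sample frequentist feasibility does not require a confidence region. Sets of Bayesian mean width suffice for $\exp(O(\sqrt d))$ arbitrary tasks, and this threshold is sharp.

We leave three questions open: the exact constant in Thm. 6, the need for the $\log d$ term in Thm. 7 when $M$ is small, and efficient computation for structured lists of tasks.

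## Appendix: Proofs

We use three published results. The first two can be found in Boucheron et al. (2013).

* **Gaussian concentration.** If $h$ is $s$-Lipschitz, then $\mathbb Ee^{\lambda(h(G)-\mathbb Eh(G))}\le e^{\lambda^2s^2/2}$ for all $\lambda$. Hence any $M$ such functions satisfy $\mathbb E\max_jh_j(G)\le\max_j\mathbb Eh_j(G)+s\sqrt{2\log M}$.
* **Sudakov's inequality.** If $k$ points $\theta_i$ have pairwise distances at least $a$, then $\mathbb E\max_iG^T\theta_i\ge c_0a\sqrt{\log k}$ for a universal $c_0>0$.
* **Lieb (1973).** For symmetric $H$, the map $B\mapsto\operatorname{Tr}\exp(H+\log B)$ is concave on positive definite matrices.

The first lemma isolates the geometry.

**Lemma 1.** *Let $\rho$ be a finitely supported distribution in a ball of radius $R$, and let $0<\beta<1$. Let $\mathcal Z(\rho)$ be the set of means of all distributions $q\le\rho/\beta$.*

1. *$\mathbb E\,\delta^*(G|\mathcal Z(\rho))\le\bar z_\beta R$.*
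2. *Suppose $\rho(v^T(\theta-\mu)>s)\le\eta$ for every unit $v$. Then every convex set $V$ with $\rho(V)\ge\beta+\eta$ meets $\mathcal Z(\rho)\cap B(\mu,s)$.*

*Proof.* For the first claim, translate so that the ball is centered at $0$. This does not change the expectation. For every $t$,

$$\delta^*(G|\mathcal Z(\rho))\le t+\beta^{-1}\int(G^T\theta-t)_+\,d\rho(\theta).$$

Let $\gamma\sim\mathcal N(0,1)$. The function $a\mapsto\mathbb E(a\gamma-t)_+$ is even and convex, hence non-decreasing for $a\ge0$. So $\mathbb E(G^T\theta-t)_+\le\mathbb E(R\gamma-t)_+$ whenever $\|\theta\|\le R$. Take $t=Rz_{1-\beta}$ and use $\mathbb E(\gamma-z_{1-\beta})_+=\varphi(z_{1-\beta})-\beta z_{1-\beta}$.

For the second claim, let $D$ be the set of means of distributions $q\le\rho/\beta$ supported in $V$. It is a non-empty compact convex subset of $V\cap\mathcal Z(\rho)$. If it misses $B(\mu,s)$, separation gives a unit $v$ with $v^T(b-\mu)>s$ for all $b\in D$. But $E=V\cap\{v^T(\theta-\mu)\le s\}$ has $\rho(E)\ge\beta$. The mean of $\rho(\cdot|E)$ therefore lies in $D$ and violates that inequality. □

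*Proof of Thm. 1.* Put $\beta=\epsilon-5\eta$. Fix a value of $\hat\theta$, and restrict $\mathcal Q$ to laws whose parameter lies in $B(\hat\theta,R)$. Since $Y$ is independent of $\hat\theta$, Eq. (4) shows that it suffices to find a rule based on $Y$ with violation probability at most $\beta+4\eta$ on this restricted family. The countably many resulting rules can then be combined.

Let $\mathcal A$ be the finite collection of polytopes that have vertices in $(\delta/\sqrt d)\mathbb Z^d$ and satisfy Eq. (6). For $\mathcal P\in\mathcal A$, let

$$V_j(\mathcal P)=\{\theta:g_j(\theta,x_j(\mathcal P))>0\},$$

with $V_j(\mathcal P)=\emptyset$ if no decision is returned. By A2 and Eq. (1), this set is convex and disjoint from $\mathcal P$.

*Step 1: a fixed prior.* Take a finitely supported prior on $\mathcal Q\times\{1,\dots,M\}$, and let $U$ and $\mu=\mu(U)$ be as in Def. 3. Given $U$, let $\rho_j$ be the law of $\tilde\theta$ given $(U,J=j)$, for each $j$ of positive conditional probability. Define

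$$\mathcal C_j=\mathcal Z(\rho_j)\cap B(\mu,s),\qquad\mathcal P_0=\operatorname{conv}\bigcup_j\mathcal C_j .$$

If every $\mathcal C_j$ is empty, put $\mathcal P_0=\{\hat\theta\}$. In either case, $\mathcal P_0\subseteq B(\hat\theta,R)$ and $\operatorname{rad}(\mathcal P_0)\le s$.

For non-empty $\mathcal C_j$, the function $G\mapsto\delta^*(G|\mathcal C_j-\mu)$ is $s$-Lipschitz. Its mean is at most $\bar z_\beta R$ by Lemma 1. Gaussian concentration gives

$$\chi_d\,w(\mathcal P_0)\le\bar z_\beta R+s\sqrt{2\log M}.$$

Let $\mathcal P$ be the convex hull of the lattice cubes that meet $\mathcal P_0$. These cubes have diameter $\delta$, so $\mathcal P_0\subseteq\mathcal P\subseteq\mathcal P_0+B(0,\delta)$ and $\mathcal P\in\mathcal A$.

The set $V_j(\mathcal P)$ misses $\mathcal C_j$. By Lemma 1, $\rho_j(V_j(\mathcal P))<\beta+\eta$ whenever Eq. (5) holds for $(U,j)$. Hence

$$\min_{\mathcal P\in\mathcal A}\mathbb P\big(\tilde\theta\in V_J(\mathcal P)\mid U\big)\le\beta+\eta+\mathbb P(\text{Eq. (5) fails}\mid U).$$

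Choosing the first minimizer defines a measurable rule. Its violation probability, averaged over the prior, is at most $\beta+4\eta$.

*Step 2: minimax.* Let $\nu$ dominate $\mathcal Q$. A rule with outputs in $\mathcal A$ is a non-negative element of $L^\infty(\nu)^{\mathcal A}$ whose coordinates sum to one. These rules form a convex, weak-* compact set. For each pair $(Q,j)$, the violation probability is linear and weak-* continuous in the rule.

For any finite set of pairs, Step 1 and the minimax theorem give a rule with violation probability at most $\beta+4\eta$ at each pair. By the finite intersection property, one rule does so at all pairs. □

*Proof of Thm. 2.* Fix a prior and write $Y=(\xi_1,\dots,\xi_m)$ and $Y_t=(\xi_1,\dots,\xi_t)$. Let $\mu_t,A_t$ be the mean and covariance of $\tilde\theta$ given $Y_t$. Let $\mu_t',A_t'$ be its mean and covariance given $(Y_t,J)$.

Let $v$ be a top unit eigenvector of $A_t$, with eigenvalue $a$. Given $Y_t$, the variable $v^T\xi_{t+1}$ has covariance $av$ with $\tilde\theta$ and variance at most $a+2$. Linear regression on it reduces the mean squared error by at least $a^2/(a+2)$, and the conditional mean does at least as well. Summing over $t$ gives

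$$\sum_{t=0}^{m-1}\mathbb E\frac{\|A_t\|^2}{\|A_t\|+2}\le\operatorname{Tr}A_0\le R^2. \tag{7}$$

The same argument gives the bound $R^2$ with $A_t'$ in place of $A_t$.

Let $p_t'$ and $p_t$ be the mass functions of $\xi_{t+1}$ given $(Y_t,J)$ and given $Y_t$. Put $D_t=\mathrm{KL}(p_t'\|p_t)$. The chain rule for mutual information gives

$$\sum_{t=0}^{m-1}\mathbb ED_t=I(J;Y)\le\log M. \tag{8}$$

Draw $t$ uniformly from $\{0,\dots,m-1\}$, and set $U=(t,Y_t)$ and $\mu(U)=\mu_t$. Put

$$a_0=\sqrt{3R^2/(\eta m)}\le1,\qquad D_*=\log M/(\eta m)\le1/2.$$

By Eqs. (7) and (8) and Markov's inequality, each of the events $\|A_t\|>a_0$, $\|A_t'\|>a_0$ and $D_t>D_*$ has probability at most $\eta$. Suppose none of them occurs.

Write $\mu_t'-\mu_t=\Delta u$ with $\|u\|=1$ and $\Delta\ge0$, and let $f(\xi)=u^T(\xi-(\mu_t+\mu_t')/2)$. Under $p_t'$ and $p_t$, the function $f$ has mean $\pm\Delta/2$ and variance at most $3$. Use Cauchy–Schwarz and the bound $\sum(\sqrt{p_t'}-\sqrt{p_t})^2\le D_t$ to obtain

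$$\Delta^2=\Big(\sum f\,(p_t'-p_t)\Big)^2\le2D_t\sum f^2(p_t'+p_t)\le D_t(12+\Delta^2).$$

Thus $\Delta^2\le24D_*$. By Chebyshev's inequality, for every unit $v$,

$$\mathbb P\big(v^T(\tilde\theta-\mu_t')>\sqrt{a_0/\eta}\ \big|\ U,J\big)\le\eta .$$

Eq. (5) therefore holds with $s=\sqrt{a_0/\eta}+\sqrt{24D_*}$. □

For the Gaussian case, a *probe* in a unit direction $v$ returns $v^T\theta+\sigma\gamma$, where $\gamma$ is a fresh standard normal variable. The next lemma applies the usual splitting of a Gaussian observation adaptively.

**Lemma 2.** *From $Y\sim\mathcal N(\theta,I)$ and independent randomness, one can exactly simulate adaptively chosen probes $v_1,v_2,\dots$ for as long as $\sum_iv_iv_i^T\prec\sigma^2I$.*

*Proof.* Let $\Lambda=I-\sigma^{-2}\sum_iv_iv_i^T$, with the sum over past probes. We maintain a statistic $X$ whose law, given $\theta$ and the past answers, is $\mathcal N(\Lambda\theta,\Lambda)$. Initially $X=Y$.

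For the next probe, put $b=v/\sigma$ and $\Lambda'=\Lambda-bb^T$. Since $\Lambda'\succ0$, we have $b^T\Lambda^{-1}b<1$. Set

$$\omega=b^T\Lambda^{-1}X+\sqrt{1-b^T\Lambda^{-1}b}\;\gamma,\qquad X'=X-b\omega .$$

Then $\omega\sim\mathcal N(b^T\theta,1)$ and $\operatorname{Cov}(X,\omega)=b$. Hence $X'$ is independent of $\omega$ and has law $\mathcal N(\Lambda'\theta,\Lambda')$. Answer $\sigma\omega$ and continue with $X'$. □

*Proof of Thm. 3.* By scaling, take $m=1$. Fix a prior and put $T=\lceil4\eta^{-2}\log M\rceil$.

We first analyze an ideal process with unlimited probes. Let $A$ be the covariance of $\tilde\theta$ given the answers so far. Each of $T$ rounds has two parts.

* *Repair.* While $\|A\|>\sigma^2$, probe a top unit eigenvector of $A$.
* *Sweep.* Probe every coordinate once, obtaining $W=\tilde\theta+\sigma G$.

Let $H$ be the sum of $vv^T$ over the repair probes made so far.

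*Step 1: the cost of repairs.* Put $\alpha=\log(9/8)$, and define

$$\psi(A)=2I-(I+A/\sigma^2)^{-1},\qquad F(H,A)=\operatorname{Tr}\exp\big(\alpha H+\log\psi(A)\big).$$

The map $\psi$ is operator concave and operator monotone, and $I\preceq\psi(A)\preceq2I$. The matrix logarithm and $\operatorname{Tr}\exp$ are monotone. By Lieb's theorem, $F$ is therefore concave and non-decreasing in $A$.

We claim that $F$ is a supermartingale. Let $A^+$ be the covariance after the next step, and take expectations conditional on the past. For a sweep, $H$ is unchanged and $\mathbb EA^+\preceq A$, so Jensen's inequality proves the claim.

For a repair, let $Av=av$ with $a>\sigma^2$, and put $x=\sigma^2/a<1$. Comparing the conditional mean with the best linear predictor gives

$$\mathbb EA^+\preceq\bar A:=A-\frac{a^2}{a+\sigma^2}vv^T .$$

The matrix $\bar A$ differs from $A$ only in its eigenvalue at $v$, which is $\sigma^2/(1+x)$ in place of $\sigma^2/x$. The corresponding eigenvalues of $\psi(A)$ and $\psi(\bar A)$ have ratio

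$$\frac{2+x}{1+x}\Big/\frac{3+x}{2+x}=1+\frac1{(1+x)(3+x)}\ge\frac98 .$$

Thus $\alpha vv^T+\log\psi(\bar A)\preceq\log\psi(A)$, and

$$\mathbb EF(H+vv^T,A^+)\le F(H+vv^T,\bar A)\le F(H,A).$$

This proves the claim.

Initially $F\le2d$, and at all times $F\ge e^{\alpha\|H\|}$. A non-negative supermartingale is almost surely bounded, and $\operatorname{Tr}H$ counts the repairs, so there are finitely many repairs. By the maximal inequality, with probability at least $1-\eta$ we have at all times

$$\|H\|\le\alpha^{-1}\log(2d/\eta)<9\log(2d/\eta).$$

On this event, all the probes together satisfy $\sum vv^T\preceq H+TI\prec\sigma^2I$.

*Step 2: the information in the task.* Let $U_t$ be the history just after the repairs of round $t$. Let $\mu_t=\mathbb E[\tilde\theta|U_t]$, and let $W_t$ be the following sweep. Let $D_t$ be the KL divergence of the law of $W_t$ given $(U_t,J)$ from its law given $U_t$.

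The chain rule gives $\sum_t\mathbb ED_t=\sum_tI(J;W_t|U_t)\le\log M$. For $t$ uniform on $\{1,\dots,T\}$, Markov's inequality yields $\mathbb P(D_t>\eta/4)\le\eta$.

For a unit $v$, let $E=\{v^T(W_t-\mu_t)>s\}$. The repairs ensure $\|A\|\le\sigma^2$, so $\mathbb P(E|U_t)\le2\sigma^2/s^2$. Now use the symmetry of the sweep noise, followed by the variational formula for KL divergence with test function $1_E$:

$$\tfrac12\mathbb P\big(v^T(\tilde\theta-\mu_t)>s\mid U_t,J\big)\le\mathbb P(E|U_t,J)\le D_t+\log\mathbb E[e^{1_E}|U_t]\le D_t+\frac{4\sigma^2}{s^2}.$$

Since $s^2=16\sigma^2/\eta$, Eq. (5) holds whenever $D_t\le\eta/4$.

*Step 3: simulation.* Draw $t$ and simulate $U_t$ from $Y$ by Lemma 2. Abort if a probe would violate the condition of that lemma. Let $U=(t,U_t)$ and $\mu(U)=\mu_t$, or let $U$ be a special symbol after an abort.

By Step 1, an abort has probability at most $\eta$. Whether it occurs is determined by the ideal history $(t,U_t)$. Hence the conditional laws given a non-aborted $U$, with or without $J$, are the ideal ones. Eq. (5) thus holds with probability at least $1-2\eta$. □

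*Proof of Thm. 4.* By sufficiency and scaling, assume we observe a single $Y\sim\mathcal N(\theta^*,I)$.

For the first claim, consider the problem of minimizing $t_1+t_2$ over $\|x\|=1$, subject to $x^T\theta\le t_1$ and $-x^T\theta\le t_2$ for all $\theta\in\mathcal P$. A measurable choice of optimizer defines two tasks. If the rule always has $w(\mathcal P)\le a$, the optimal slab has width at most $2a$.

Under the prior $\mathcal N(0,\tau^2I)$, the conditional law of $x^T\tilde\theta$ given $(Y,\mathcal P)$ is normal with variance $\tau^2/(1+\tau^2)$. The slab therefore misses $\tilde\theta$ with probability at least $2\Phi(-a\sqrt{1+\tau^{-2}})$. Feasibility bounds this probability by $2\epsilon$. Letting $\tau\to\infty$ gives $a\ge z_{1-\epsilon}$.

For the second claim, put $b^2=\frac12\log K$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube. Greedy selection therefore gives points $\theta_1,\dots,\theta_K\in\{\pm b/\sqrt d\}^d$ with pairwise Euclidean distances at least $b$.

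Let task $j$ be Eq. (3) with $\theta_0=\theta_j$, solved exactly. Feasibility implies $\mathbb P_{\theta_j}(\theta_j\in\mathcal P)\ge1-\epsilon$.

Let $E$ be the event that $\mathcal P$ contains fewer than $K^{1/4}$ of these points. Since $\sum_j\mathbb P_0(E,\ \theta_j\in\mathcal P)\le K^{1/4}$, some $j$ has $\mathbb P_0(E,\ \theta_j\in\mathcal P)\le K^{-3/4}$. The likelihood ratio $d\mathbb P_{\theta_j}/d\mathbb P_0$ has second moment $e^{b^2}=K^{1/2}$ under $\mathbb P_0$. By Cauchy–Schwarz,

$$\mathbb P_{\theta_j}(E,\ \theta_j\in\mathcal P)\le K^{-1/8}\le1/4 .$$

Hence $\mathbb P_{\theta_j}(E^c)\ge1/4$. On $E^c$ we have $\operatorname{rad}(\mathcal P)\ge b/2$, and Sudakov's inequality gives $\sqrt d\,w(\mathcal P)\ge c_0b\sqrt{\frac14\log K}$. □

*Proof of Thm. 5.* The model contains the Gaussian model, and $\log K\ge\ell/8$ in Thm. 4. If $K\ge2^{16}$, the two parts of that theorem give the lower bound. Otherwise $\ell$ is bounded by an absolute constant, and the first part suffices.

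For the upper bound, first suppose $\log M\ge d$. By Markov's inequality, the ball of radius $\sqrt{d/(\epsilon N)}$ around the sample mean is a confidence region. It satisfies both claimed bounds.

Now suppose $\log M<d$. Take $\eta=\epsilon/10$ and $n=\lfloor N/2\rfloor$. Let $\hat\theta$ be the mean of the first $n$ observations, rounded to a sufficiently fine lattice. Eq. (4) holds with $R=2\sqrt{d/(\eta n)}$.

The hypothesis on $N$ implies that of Thm. 2, which gives $\sqrt N\,s\le C(d^{1/4}+\sqrt\ell)$. Thm. 1, with $\delta=N^{-1/2}$, gives the radius bound and

$$\sqrt N\,w(\mathcal P)\le C\Big(1+\big(\ell/\sqrt d\big)^{1/2}+\ell/\sqrt d\Big).$$

The middle term is at most the sum of the other two. □

*Proof of Thm. 6.* The Gaussian fourth moment is $d(d+2)\le\kappa d^2$, so Thm. 4 gives the lower bound.

For the upper bound, fix $\eta$ and take $m=\lceil\eta N\rceil$. Let $\bar\xi$ be the mean of the first $n=N-m$ observations. Expanding the square gives

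$$\mathbb E\|\bar\xi-\theta^*\|^2\le\frac dn,\qquad\operatorname{Var}\big(\|\bar\xi-\theta^*\|^2\big)\le\frac{\kappa d^2}{n^3}+\frac{2d}{n^2}.$$

By Chebyshev's inequality,

$$\mathbb P\big(\|\bar\xi-\theta^*\|>(1+\eta)\sqrt{d/n}\big)\le\frac{\kappa/n+2/d}{4\eta^2}\to0,$$

uniformly over the model. After rounding $\bar\xi$, Eq. (4) eventually holds with $R=(1+2\eta)\sqrt{d/n}$.

The hypothesis of Thm. 2 also holds eventually, and its radius satisfies

$$\frac{\sqrt N\,s\sqrt{\log M}}{\chi_d}=O_\eta\!\left(\Big(\frac{\log M}{\sqrt d}\Big)^{1/2}+\frac{\log M}{\sqrt d}\right)\to0 .$$

Thm. 1, with $\delta=1/N$, gives $\limsup\sqrt N\,w^*\le\bar z_{\epsilon-5\eta}(1+2\eta)/\sqrt{1-\eta}$. Let $\eta\to0$. The last inequality of the theorem is the Mills ratio bound $1-\Phi(z)>z\varphi(z)/(1+z^2)$. □

*Proof of Thm. 7.* The lower bound follows from Thm. 4 as in the proof of Thm. 5, using $r^*\ge w^*$. If $\log M\ge d$, the confidence ball gives both upper bounds.

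Otherwise $\log(dM)\le2d$. Use the same split and pilot as in the proof of Thm. 5, with case (b) for the second stage. Thm. 3 gives $\sqrt N\,s\le C\sqrt{\log(dM)}$. Thm. 1 then gives the radius bound and

$$\sqrt N\,w(\mathcal P)\le C\big(1+\log(dM)/\sqrt d\big).$$

Since $\log d\le\sqrt d$, the width bound follows. □

*Proof of Corollary 1.* Add the task with constraint $t-a(y)^T\theta\le0$ and decision $(y,t)$, where $y=y(\mathcal P)$ and $t=\min_{\theta\in\mathcal P}a(y)^T\theta$. This decision satisfies Eq. (1). With probability at least $1-\epsilon$,

$$a(y)^T\theta^*\ge\min_{\theta\in\mathcal P}a(y)^T\theta\ge\max_{\theta\in\mathcal P}a(y)^T\theta-2\operatorname{rad}(\mathcal P)\,\|a(y)\|.\qquad\square$$
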